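# Finding Motions in Diffuse Clutter without an Outlier-Free Sample

Claude

*Autonomous unpublished manuscript*

**Abstract** Motions can be segmented by fitting hypotheses to random subsets of $p$ matches and clustering the hypotheses with nonlinear mean shift. If a motion has a fraction $w$ of the matches, about $w^{-p}$ subsets must be drawn before one is free of outliers. We prove that for $p\ge3$ clustering can succeed much earlier. The results are asymptotic as $w\to0$ over a fixed compact homogeneous space. They assume a bounded number of separated, nondegenerate motions of comparable known size, small inlier noise, and independent outliers with an unknown density bounded above and below. If this density has $s\ge1$ bounded derivatives and each match imposes $c$ constraints, then $O(w^{-e}\log(1/w))$ hypotheses, with $e=2+(p-2)c/(c+s)$, give the number of motions and their locations. For essential matrices and $s=1$, the exponent drops from $5$ to $7/2$. For hyperplanes with inlier noise of order $w$, the count is optimal up to a constant among procedures that see only independent hypotheses. With no smoothness, a coarse-to-fine version succeeds for all motions outside a set of arbitrarily small fixed volume. Its expected time is $O(w^{-4}\log^2(1/w))$ for essential matrices and $O(w^{-4})$ for hyperplanes of any fixed dimension.

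**Keywords** Mean shift · Motion segmentation · Random sampling · Homogeneous spaces

## 1 Introduction

Since Fischler and Bolles (1981), robust estimation in vision has relied on *elemental subsets*, the smallest sets of matches that determine a model. RANSAC scores each of the resulting hypotheses against the data. Pose clustering (Stockman 1987) and the randomized Hough transform (Xu et al. 1990) look instead for places where hypotheses accumulate. Tuzel et al. (2005) and Subbarao and Meer (2009) made the second approach intrinsic by running mean shift (Comaniciu and Meer 2002) on the manifold of motions. In their experiments, the modes give both the number of motions and their parameters.

Both approaches are usually justified by the same count. With subsets of size $p$ and an inlier fraction $w$, one subset in $w^{-p}$ is free of outliers, and the others are regarded as waste. On this account clustering is no cheaper than RANSAC, since a cluster needs several good hypotheses.

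This account overlooks the contaminated subsets. Consider one with a single inlier and $p-1$ outliers. Its hypothesis is wrong, but it satisfies the $c$ constraints imposed by the inlier. It therefore lies on a submanifold of codimension $c$ through the true motion. These submanifolds all meet there, and at distance $t$ they add about $wt^{-c}$ to the density of hypotheses. The question is whether this faint peak can be told apart from an *unknown* background.

Faster sampling schemes such as PROSAC (Chum and Matas 2005) use side information about the matches. Latent RANSAC (Korman and Litman 2018) saves verification time but still needs outlier-free subsets. Zhang and Košecká (2006) observed experimentally that contaminated hypotheses help to identify inliers. Goldenshluger and Zeevi (2004) analyze the statistical accuracy of the Hough transform. When outliers are uniform on a sphere, hyperplanes can be recovered efficiently from about $w^{-2}$ points (Zhu et al. 2018). For arbitrary outliers, consensus maximization is W[1]-hard in the dimension (Chin et al. 2018), and accurate list decoding algorithms take time exponential in a power of $1/w$ (Bakshi and Kothari 2021). We know of no earlier guarantee that improves the exponent $p$ for outliers with an unknown density.

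Under the data model of Sect. 2.2, with $p\ge3$ and $w\to0$, we prove the following.

- If the outlier density has $s\ge1$ derivatives, all motions are found with so few hypotheses that, with probability tending to one, *every* subset contains an outlier. For $s=1$, only the pruning rule of Subbarao and Meer has to be changed. As $s$ grows, the exponent tends to $2$.
- For hyperplanes with inlier noise of order $w$, no procedure that sees only independent hypotheses can use fewer, apart from a constant factor.
- For hyperplanes and essential matrices, the outliers need no smoothness if the motions avoid a small exceptional set. The exponent of the total running time is then at most $4$. For hyperplanes this holds in every dimension.

Three ideas are borrowed. Mean-zero ridge functions and multiscale tests are standard ways to detect thin structures (Candès 1999; Arias-Castro et al. 2005). Hierarchical search of a parameter space goes back at least to Li et al. (1986). Bounding the width of a search tree by an $L^2$ estimate is the device of Kushilevitz and Mansour (1993).

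Section 2 defines the models and Sect. 3 gives examples. The original algorithm is recalled in Sect. 4 and ours are given in Sect. 5. The theorems are stated in Sect. 6 and specialized in Sect. 7. All proofs are in the Appendix.

Throughout, $C$ denotes a constant that may change from line to line. It may depend on the model, the kernel profile and the fixed parameters of a statement, but not on $w$, the bandwidth or the data distribution. All volumes are normalized to have total mass one.

## 2 Motion Models over Homogeneous Spaces

### 2.1 Residuals and Solvers

Let $G$ be a compact connected group of orthogonal matrices with a bi-invariant metric. The motions form a homogeneous space $\mathcal M$ of $G$, with the quotient metric, distance $d$ and base point $o$. Every unit speed geodesic of $\mathcal M$ has the form $t\mapsto\exp(tY)y$ with $\|Y\|=1$, and the sectional curvature is nonnegative (Cheeger and Ebin 1975, Chap. 3).

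The matches lie in a compact Riemannian manifold $\mathcal Z$ on which $G$ acts by isometries. The *residual* of a match $z$ is $r(z,\theta)=\|R(z,\theta)\|$. Here $R$ is smooth, possibly defined only up to sign, and $r(gz,g\theta)=r(z,\theta)$. Let $\ell\ge1$ be a Lipschitz constant of $r$ in each argument.

Each match imposes $c$ constraints, and $m=\dim\mathcal M=pc$. A *solver* assigns to each elemental subset $\mathbf z=(z_1,\dots,z_p)$ a set $H(\mathbf z)$ of at most $C$ hypotheses, each with zero residual at every $z_i$. It is measurable, ignores the order of the matches, and satisfies $H(g\mathbf z)=gH(\mathbf z)$.

Let $\Sigma=\{z:r(z,o)=0\}$, and fix a reference probability law $\nu$ on $\Sigma$. These objects form a *motion model* if three conditions hold.

- **(M1)** For $0<t\le1$, the volume of $\{z:r(z,o)\le t\}$ lies between $t^c/C$ and $Ct^c$.
- **(M2)** For each $\theta\ne o$ and each nonzero tangent $v$ at $o$, both $R(z,\theta)$ and $\partial_\theta R(z,o)v$ are nonzero for $\nu$-almost every $z$.
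- **(M3)** For $\nu$-almost every $z_1$ there are $z_2,\dots,z_p\in\Sigma$ with the following properties. Near each $z_i$, the set $\Sigma$ is a submanifold of codimension $c$. Near $(z_1,\dots,z_p)$, the solver has a Lipschitz branch that equals $o$ on $\Sigma^p$.

Condition (M2) excludes critical scenes, such as a plane in epipolar segmentation.

### 2.2 The Data

The data are $n$ independent matches with law

$$P=\rho\,dz+\sum_{j=1}^K w_jP_j .\tag{1}$$

The first term describes the outliers, and $P_j$ describes the inliers of a motion $\theta_j$. Fix $L\ge2$ and an integer $s\ge0$. We write $P\in\mathcal P_s(w,\sigma)$ if the following hold.

- $0\le K\le L$, $\;w\le w_j\le Lw$, and $d(\theta_i,\theta_j)\ge1/L$ for $i\neq j$.
- $\rho\ge1/L$ and $\|\rho\|_{C^s}\le L$. For $s=0$, this only means that $\rho$ is measurable and $1/L\le\rho\le L$.
- An inlier of $\theta_j$ lies within distance $\sigma$ of $g_jz^0$, where $g_jo=\theta_j$ and the law of $z^0$ is at most $L\nu$.

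The algorithms know $w$, $L$ and $s$. They do not know $K$, $\rho$ or the $P_j$. The lower bound on $\rho$ can always be arranged by mixing uniformly distributed synthetic matches into the data.

## 3 Types of Motion Models

### 3.1 Grassmann Manifolds

In multibody factorization a motion is a $p$-dimensional subspace of $\mathbb R^{p+c}$. Take $G=\mathbf{SO}(p+c)$ and let $\mathcal Z$ be the unit sphere. Let $R(z,\theta)$ be the component of $z$ orthogonal to $\theta$, and let $\nu$ be uniform on $\Sigma$. The solver returns the span of the $z_i$ when they are independent.

Condition (M1) is the volume of a tube around a great sphere. The two maps in (M2) are nonzero linear functions of $z$ on the subspace $o$. Any basis of $o$ satisfies (M3). We call the case $c=1$ the *hyperplane model*.

### 3.2 Essential Manifold

Let $\mathcal M$ consist of the $3\times3$ matrices $E$ with singular values $1,1,0$, taken up to sign. As in Subbarao and Meer (2009), it is a homogeneous space of $G=\mathbf{SO}(3)\times\mathbf{SO}(3)$. A match is a pair of viewing directions $z=(u,u')\in S^2\times S^2$, and $R(z,E)=u^TEu'$. Thus $p=5$ and $c=1$. The solver returns the real solutions with nonsingular Jacobian, of which there are at most ten (Nistér 2004).

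The volume in (M1) is $\int\min(1,t/\|E^Tu\|)\,du$, which lies between $t$ and $\pi t/2$. To define $\nu$ at $E=o$, draw $u$ with density proportional to $1/\|E^Tu\|$, and then draw $u'$ uniformly on the great circle orthogonal to $E^Tu$. This is the normalized surface measure of $\Sigma$ weighted by $1/\|\nabla_zR\|$, so it has the same description with the two cameras exchanged.

Suppose that $V$ is not a multiple of $E$. Since $E$ has rank two, the polynomial $V^Tu\times E^Tu$ is not identically zero. Hence $u^TVu'\ne0$ for $\nu$-almost every match. Neither a different point of $\mathcal M$ nor a nonzero tangent at $E$ is a multiple of $E$, so (M2) holds.

By (M2), the covectors $\partial_\theta R(z,o)$ at smooth points of $\Sigma$ span the cotangent space, and almost all of them are nonzero. Completing one to a basis and applying the implicit function theorem gives (M3).

## 4 The Original Segmentation Algorithm

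Let the profile $k$ be convex, nonincreasing and Lipschitz, with $k(0)=1$, $k>0$ on $[0,1)$ and $k=0$ on $[1,\infty)$. Draw elemental subsets $\mathbf z_1,\dots,\mathbf z_N$ independently and uniformly from the data. Up to normalization, the kernel density of their hypotheses is

$$f_h(y)=\frac1N\sum_{i=1}^N\psi_y(\mathbf z_i),\qquad \psi_y(\mathbf z)=\sum_{x\in H(\mathbf z)}k\!\left(\frac{d^2(y,x)}{h^2}\right).\tag{2}$$

Write $x_1,x_2,\dots$ for the pooled hypotheses. The nonlinear mean shift step is

$$y^+=\exp_y\!\left(\frac{\sum_i\gamma_i\log_yx_i}{\sum_i\gamma_i}\right),\qquad\gamma_i=-k'\!\left(\frac{d^2(y,x_i)}{h^2}\right),\tag{3}$$

where $k'$ is the right derivative. Subbarao and Meer start this iteration at every hypothesis. They keep the modes that have a high density and attract many iterations.

## 5 Segmentation by Contrast

### 5.1 A Single Batch of Hypotheses

At the bandwidths we use, a motion raises $f_h$ by a vanishing fraction of the background. Its mode need not be among the highest, but it is sharper than the modes of the background.

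Fix a unit speed geodesic $\exp(tX)o$ and an integer $q\ge1$. For a point $y$, choose any $g\in G$ with $go=y$. The *contrast* of a function $f$ at $y$ is

$$Df(g)=\sum_{i=0}^q(-1)^i\binom qi f\big(g\exp(iAhX)o\big).\tag{4}$$

This is a finite difference over $q+1$ equally spaced *nodes* on a geodesic starting at $y$. We say that $y$ *passes* if its contrast is at least $\tau_h/2$, where

$$\tau_h=a\,w\,h^{m-c}.\tag{5}$$

The constants $a$ and $A$, and the constants $\varepsilon$, $\eta$ and $C_0$ used below, are fixed in the Appendix.

> **Algorithm 1**
>
> 1. Generate the hypotheses of $N$ random elemental subsets.
> 2. If $s=1$, apply any number of steps (3) to a copy of each hypothesis. If $s>1$, leave the copies in place.
> 3. Retain the resulting points that pass for $f_h$, with $q=s$.
> 4. Report a maximal subset of the retained points with mutual distances at least $1/(2L)$.

### 5.2 Coarse-to-Fine Sampling

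An elemental subset contributes to $f_h(y)$ only if all of its matches lie in the *band*

$$Z_h(y)=\{z:r(z,y)\le\ell h\}.$$

We can therefore sample from the band alone. Take the first $n_h=\lceil C_0h^cw^{-2}\log(1/w)\rceil$ matches, and suppose that $n'$ of them lie in $Z_h(y)$. Split these, in order, into $\lfloor n'/p\rfloor$ disjoint elemental subsets. The *guided estimate* $\tilde f_h(y)$ is the average of $\psi_y$ over these subsets, multiplied by $(n'/n_h)^p$. It is zero if $n'<p$.

Grids in a fixed finite atlas give nets $\mathcal N_h$ that come within $h/4$ of every point. A ball of radius $h$ contains $O(1)$ net points, and they can be listed in constant time. Each net point is stored with a group element for use in (4).

> **Algorithm 2**
>
> 1. Translate all nets and their group elements by one uniformly random element of $G$.
> 2. At the initial bandwidth $h_0$, retain the points of $\mathcal N_{h_0}$ that pass for $\tilde f_{h_0}$.
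> 3. Halve $h$ repeatedly, as long as the new value satisfies $h^c\ge\varepsilon w$. At each level, test the points of $\mathcal N_h$ within distance $h$ of a point retained at the previous level. Retain those that pass for $\tilde f_h$.
> 4. Apply step 4 of Algorithm 1 to the last level.

## 6 Theoretical Properties of Hypothesis Clustering

An algorithm *recovers the motions to accuracy* $t$ if it reports exactly $K$ points, one within distance $t$ of each $\theta_j$. Put

$$e=2+\frac{(p-2)c}{c+s}.\tag{6}$$

For $p\ge3$ and $s\ge1$, we have $e<p$. Each theorem below holds for all sufficiently small $w$, uniformly over the stated class.

**Theorem 1** *Fix a motion model with $p\ge3$ and an integer $s\ge1$. Let $P\in\mathcal P_s(w,\sigma)$, with $\sigma\le w^{1/(c+s)}/C$ and $n\ge w^{-2}$. Run Algorithm 1 with*

$$h=\eta\,w^{1/(c+s)},\qquad N=\lceil Cw^{-e}\log(1/w)\rceil .$$

*With probability at least $1-w$:*

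(a) *The motions are recovered to accuracy $Ch$.*

(b) *If $s=1$, then $f_h$ has a local maximum within $Ch$ of each $\theta_j$. Some hypothesis lies within $h/4$ of $\theta_j$, and the mean shift iterates from any such hypothesis stay within $Ch$ of $\theta_j$.*

*The probability that any of the $N$ subsets is free of outliers is $O(w^{p-e}\log(1/w))$. All of this also holds if the subsets are drawn independently from $P^p$.*

The exponent has a simple origin. At bandwidth $h$, a motion changes the density by a relative amount $w/h^c$. The differenced background has relative size $h^s$, which forces $h^{c+s}\lesssim w$. A window contains about $Nh^m$ hypotheses, so the change is visible once $Nh^m(w/h^c)^2$ is large. For hyperplanes, this balance cannot be improved.

**Theorem 2** *Consider the hyperplane model with $p\ge3$. Fix an integer $s\ge0$ and numbers $\kappa,\alpha>0$, and let $\sigma\ge\kappa w$. Suppose that an estimator sees only the hypotheses of*

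$$N\le w^{-e}\log(1/w)/C$$

*subsets drawn independently from $P^p$. Then for some $P\in\mathcal P_s(w,\sigma)$ with one motion, its error exceeds $w^\alpha$ with probability at least $1/2$.*

For $s\ge1$ and $\sigma$ of order $w$, Theorems 1 and 2 agree up to a constant, including the logarithm. For $s=0$, Theorem 2 returns the RANSAC exponent $p$. However, the outliers in its proof are tailored to the motion: their density has a trough exactly where the inliers lie. The next theorem shows that a single bounded density can hide only a small set of motions from a coarse-to-fine search.

In running times, a real arithmetic operation or an evaluation of the solver, a residual, a kernel or a chart has unit cost.

**Theorem 3** *Fix $\delta\in(0,1)$. Let $p\ge3$, $\sigma\le w^{1/c}/C$ and $n\ge w^{-2}$. In each case below, with suitable $q$ and $h_0$, Algorithm 2 has the stated expected running time.*

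(a) *For any motion model and $P\in\mathcal P_s(w,\sigma)$ with $s\ge1$, the time is $O(w^{-e}\log(1/w))$.*

(b) *For hyperplanes and $P\in\mathcal P_0(w,\sigma)$, the time is $O(w^{-4+6/(p+1)}\log(1/w))$.*

(c) *For essential matrices and $P\in\mathcal P_0(w,\sigma)$, the time is $O(w^{-4}\log^2(1/w))$.*

*It recovers the motions to accuracy $Cw^{1/c}$ with probability at least $1-\delta$, provided that no $\theta_j$ lies in an exceptional set $\mathcal X\subset\mathcal M$. In case* (a) *this set is empty. In cases* (b) *and* (c) *it has volume at most $\delta$ and depends on $P$ only through $\rho$.*

The main step is to show that the hypotheses of the outliers have a smooth density in the $L^2$ sense even when the outliers themselves do not. For hyperplanes the gain is $(p-1)/2$ derivatives. Since the gain grows with the dimension, the exponent stays bounded.

## 7 Applications

Table 1 lists the exponents of $1/w$, ignoring logarithms. The first and last rows are the manifolds used for epipolar segmentation and multibody factorization by Subbarao and Meer (2009).

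**Table 1** Exponents under the assumptions of Theorems 1 and 3

| Model | First outlier-free subset | Mean shift, $\rho\in C^1$ | $\rho\in C^s$ | Bounded $\rho$, motions outside $\mathcal X$ |
|---|---|---|---|---|
| Essential matrices | $5$ | $7/2$ | $2+\frac3{1+s}$ | $4$ |
| Hyperplanes in $\mathbb R^{p+1}$ | $p$ | $1+\frac p2$ | $2+\frac{p-2}{1+s}$ | $4-\frac6{p+1}$ |
| $\mathbf G_{10,3}$ | $3$ | $23/8$ | $2+\frac7{7+s}$ | not covered |

The accuracy in Theorem 3 removes the difficulty caused by small $w$. The matches with residual at most $Cw^{1/c}$ at a reported point include every inlier of that motion. By (M1), their total probability is $O(w)$. The inliers therefore form a fixed fraction of them, and a standard robust fit can take over.

## 8 Conclusion

In diffuse clutter, the cost of finding a motion is not set by the wait for an outlier-free subset. Subsets with a single inlier already produce a detectable peak, and the group action transfers regularity from the outliers to their hypotheses.

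The results are asymptotic. Their constants may grow quickly with the dimension, and we make no claim about performance at a particular inlier fraction. Motions of very different sizes and noncompact groups such as $\mathbf{SE}(3)$ are not covered. Optimality is proved only in the setting of Theorem 2.

## Appendix: Proofs

### A.1 Signal, Background and Sampling Error

Let $F_h(y)=\int\psi_y\,dP^p$. Write $F_h=B_h+S_h$, where

$$B_h(y)=\int\psi_y(\mathbf z)\prod_i\rho(z_i)\,d\mathbf z$$

comes from subsets containing only outliers. Then $S_h\ge0$. Put $d_*(y)=\min_jd(y,\theta_j)$, with $d_*=\infty$ if $K=0$.

**Lemma 1** *There are $a\in(0,1]$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that the following hold for $P\in\mathcal P_s(w,\sigma)$ and all small $h\ge\sigma/a$.*

(i) *$B_h$ and its derivatives of order at most $s$ along unit speed geodesics are bounded by $Ch^m$.*

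(ii) *If $d_*(y)\le h/4$, then $S_h(y)\ge awh^{m-c}$.*

(iii) *$S_h(y)\le Cw(h^c+w)^{p-1}\,\omega(h/d_*(y))$.*

*Proof* The function $\psi_y$ is bounded and vanishes outside $Z_h(y)^p$. By (M1), $\int\psi_y\,d\mathbf z\le Ch^m$. Equivariance of the solver gives

$$B_h(\exp(tY)y)=\int\psi_y(\mathbf z)\prod_i\rho(\exp(tY)z_i)\,d\mathbf z.$$

Differentiating under the integral proves (i).

For (ii), translate so that the nearest motion has $g_j$ equal to the identity. Choose a compact set $\Sigma'\subset\Sigma$ of points satisfying (M3), with $\nu(\Sigma')\ge1-1/(2L)$. Cover it by finitely many of the neighborhoods in (M3), slightly shrunk.

The Lipschitz branches give a constant $a_1>0$ with the following property. Let $z_1$ be within $a_1h$ of $\Sigma'$. Let $z_2,\dots,z_p$ lie in the corresponding neighborhoods and within $a_1h$ of $\Sigma$. Then some hypothesis is within $h/4$ of $o$, and so $\psi_y\ge k(1/4)>0$.

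If $\sigma\le a_1h$, an inlier satisfies the condition on $z_1$ with probability at least $1/2$. The allowed $(z_2,\dots,z_p)$ have volume at least $h^{c(p-1)}/C$. Since $w_j\ge w$ and $\rho\ge1/L$, this proves (ii) for a small enough $a\le a_1$.

For (iii), define

$$\omega(t)=\sup_{y\ne o}\nu\{z:r(z,y)\le2\ell t\,d(y,o)\}.$$

Any sequence $y_i\ne o$ has a subsequence that converges either to a point other than $o$, or to $o$ with a limiting direction. In both cases (M2) shows that $r(z,y_i)/d(y_i,o)$ has a positive limit for $\nu$-almost every $z$. Dominated convergence then gives $\omega(t)\to0$ as $t\to0$.

Since $\sigma\le h$, we have $P_j(Z_h(y))\le L\omega(h/d(y,\theta_j))$. Also $P(Z_h(y))\le C(h^c+w)$. A subset counted in $S_h(y)$ has an inlier in the band, and its other $p-1$ matches are in the band too. This proves (iii). □

We now fix the constants, for a given $q$. By (i), choose $\varepsilon\in(0,1)$ so that

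$$2^q\sup B_h\le\tau_h/8\quad\text{whenever }h^c\le2^c\varepsilon w.\tag{7}$$

By (iii), choose $A\ge4$ so that

$$S_h(y)\le2^{-q-3}\tau_h\quad\text{whenever }h^c\ge\varepsilon w\text{ and }d_*(y)\ge Ah/2.\tag{8}$$

Call $h$ *admissible* if Lemma 1 applies, $h^c\ge\varepsilon w$, and $(q+2)Ah$ is less than both $1/(4L)$ and the injectivity radius.

**Lemma 2** *Let $h$ be admissible and $y=go$. Suppose that $|DB_h(g)|\le\tau_h/8$ and that $|f-F_h|\le2^{-q-3}\tau_h$ at all nodes. Then $y$ passes for $f$ if $d_*(y)\le h/4$, and fails if $d_*(y)\ge(q+1)Ah$.*

*Proof* The absolute values of the coefficients in (4) sum to $2^q$, so $|Df-DS_h|\le\tau_h/4$.

In the first case, $S_h(y)\ge\tau_h$ and (8) applies at all other nodes. Hence $Df\ge5\tau_h/8$. In the second case, (8) applies at every node, and $Df\le3\tau_h/8$. □

**Lemma 3** *Fix $\zeta,\Lambda>0$. If $C_0$ is large enough, the following hold for small $w$, each admissible $h$ with $n\ge n_h$, and each $y$. With probability at least $1-w^\Lambda$,*

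$$|\tilde f_h(y)-F_h(y)|\le\zeta\tau_h.$$

*The same holds for $f_h(y)$ if $N\ge C_0w^{-2}h^{2c-m}\log(1/w)$.*

*Proof* Put $\beta=w/h^c\le1/\varepsilon$, so that $\tau_h=a\beta h^m$. The probability $\pi_y=P(Z_h(y))$ lies between $h^c/C$ and $Ch^c$. We have $F_h(y)=\pi_y^p\phi$, where $\phi\le C$ is the mean of $\psi_y$ for $p$ independent matches conditioned to lie in the band.

Consider any number $\bar n\ge n_h$ of matches, of which $n'$ lie in the band. Then $\bar n\pi_y\beta^2\ge(C_0/C)\log(1/w)$. Let $\xi$ be a small constant. By the Chernoff bound,

$$|n'/(\bar n\pi_y)-1|\le\xi\beta$$

except with probability $2\exp(-\bar n\pi_y\xi^2\beta^2/3)$.

Given their indices, the matches in the band are independent. Hoeffding's inequality applies both to the average of $\psi_y$ over disjoint subsets of them and to its average over all subsets of them (Hoeffding 1963, Sect. 5). Each average is within $\xi\beta$ of $\phi$, except with probability $2\exp(-\lfloor n'/p\rfloor\xi^2\beta^2/C)$. Taking $\bar n=n_h$ gives $|\tilde f_h(y)-F_h(y)|\le C\xi\beta h^m$.

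Now take $\bar n=n$, and let $U$ be the average of $\psi_y$ over all subsets of the data. It equals the second average above multiplied by

$$\binom{n'}p\Big/\binom np=(n'/n)^p\,(1+O(1/n')).$$

Since $1/n'=o(\beta)$, we again have $|U-F_h(y)|\le C\xi\beta h^m$.

Given the data, $f_h(y)$ is an average of $N$ independent, bounded, nonnegative variables with mean $U\le Ch^m$. By Bernstein's inequality, it is within $\xi\beta h^m$ of $U$, except with probability $2\exp(-N\xi^2\beta^2h^m/C)$. Choose $\xi$ small and then $C_0$ large.

For subsets drawn independently from $P^p$, only the last step is needed, with $U=F_h(y)$. □

### A.2 Proof of Theorem 1

Take $q=s$. Choose $\eta$ so that, with the constant $C$ of Lemma 1(i),

$$C(2Ah)^sh^m\le\tau_h/8\quad\text{for all }h\le\eta w^{1/(c+s)}.\tag{9}$$

This gives $|DB_h|\le\tau_h/8$ everywhere. For the bandwidth of the theorem and small $w$, both $h$ and $h/4$ are admissible and $n_h\le w^{-2}$. Moreover, $w^{-2}h^{2c-m}$ is a constant multiple of $w^{-e}$.

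Both $f_h$ and $F_h$ are $C/h$-Lipschitz, and $\tau_h\ge w^p/C$. Apply Lemma 3, with $\Lambda$ large, on a net of spacing $w^{p+2}$. With probability at least $1-w/2$,

$$\sup_y|f_h(y)-F_h(y)|\le2^{-q-3}\tau_h.\tag{10}$$

Lemmas 1(ii) and 3 at bandwidth $h/4$ give $f_{h/4}(\theta_j)>0$ for every $j$, with probability at least $1-w/2$. Each $\theta_j$ then has a hypothesis $y_0$ within distance $h/4$.

By Lemma 2, $y_0$ passes, and every passing point is within $(q+1)Ah<1/(4L)$ of a motion. Step 4 therefore reports exactly one point for each motion. This proves (a) when no mean shift steps are taken.

Now let $s=1$. We first check that (3) does not decrease $f_h$. For the hypotheses with $\gamma_i>0$, let $v_i=\log_yx_i$, and let $v$ be their weighted mean. Then $\|v\|<h$. Since the curvature is nonnegative, Toponogov's theorem gives $d(y^+,x_i)\le\|v-v_i\|$. Thus

$$\sum_i\gamma_id^2(y^+,x_i)\le\sum_i\gamma_i\|v-v_i\|^2\le\sum_i\gamma_id^2(y,x_i).$$

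Convexity of $k$ yields $f_h(y^+)\ge f_h(y)$. This is the ascent argument of Subbarao and Meer, with the curvature condition made explicit. For the role of curvature, see Afsari et al. (2013) and Balasubramanian and Shi (2026).

Let $y'$ lie in the annulus $Ah/2\le d(y',\theta_j)\le3Ah/2$. Since $d(y',y_0)\le2Ah$, Lemma 1 and (8)–(10) give

$$f_h(y_0)-f_h(y')\ge\tau_h-\tfrac1{16}\tau_h-\tfrac18\tau_h-\tfrac2{16}\tau_h>\tau_h/2.\tag{11}$$

The maximum of $f_h$ over the closed ball of radius $Ah/2$ about $\theta_j$ is therefore interior. The iterates from $y_0$ cannot enter the annulus, because $f_h$ does not decrease. They cannot cross it, because their steps are shorter than $h$. This proves (b).

The second node of any such iterate lies in the annulus, so the iterate passes by (11). Hence (a) holds after any number of steps.

Finally, the expected number of outlier-free subsets is at most $N(L^2w)^p=O(w^{p-e}\log(1/w))$. □

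### A.3 Smoothness of the Hypothesis Density

We use three standard facts about the sphere $S^d$, $d\ge2$.

First, let $\lambda_\theta$ be the uniform law on the great sphere cut out by a hyperplane $\theta$. The Funk transform $\mathcal R\varphi(\theta)=\int\varphi\,d\lambda_\theta$ multiplies spherical harmonics of degree $l$ by a number of absolute value at most $C(1+l)^{-(d-1)/2}$ (Groemer 1996, Sect. 3.4).

Second, let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $V_J$ multiply harmonics of degree $l$ by $\chi(l/J)$. Its kernel is bounded by

$$CJ^d\big(1+J\operatorname{dist}(z,z')\big)^{-d-1}\tag{12}$$

(Dai and Xu 2013, Sect. 2.6). In particular, the operators $V_J$ are uniformly bounded on $L^\infty$.

Third, a spherical polynomial $Q$ of degree at most $2J$ satisfies Bernstein's inequality $\|Q\|_{C^s}\le CJ^s\|Q\|_\infty$.

**Lemma 4** *For bounded $\varphi$ on $S^d$ and a unit vector $v\in\theta$, put*

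$$\mathcal A\varphi(\theta,v)=\int|\langle z,v\rangle|\,\varphi(z)\,d\lambda_\theta(z).$$

*Then $\|\mathcal A\varphi\|_2\le C\|\mathcal R\varphi\|_2$, where $\theta$ and $v$ are uniform.*

*Proof* Choose $\theta$ uniformly, and then choose $z,z'$ independently from $\lambda_\theta$. The inner product $t=\langle z,z'\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$. For two independent points of $S^d$, the exponent is $(d-2)/2$. By rotation invariance, $(z,z')$ therefore has density proportional to $(1-t^2)^{-1/2}$ on $S^d\times S^d$.

The average of $|\langle z,v\rangle\langle z',v\rangle|$ over $v$ is proportional to $\sqrt{1-t^2}+t\arcsin t$. Hence $\|\mathcal R\varphi\|_2^2$ and $\|\mathcal A\varphi\|_2^2$ are constant multiples of the quadratic forms with kernels

$$\frac1{\sqrt{1-t^2}}=\sum_{i\ge0}\alpha_it^{2i},\qquad1+\frac{t\arcsin t}{\sqrt{1-t^2}}=1+\sum_{i\ge1}\frac{t^{2i}}{2i\alpha_i},$$

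where $\alpha_i=4^{-i}\binom{2i}i$. Since $\alpha_i^2\ge1/(4i)$ for $i\ge1$, each coefficient of the second series is at most twice that of the first. Every kernel $\langle z,z'\rangle^{2i}$ is positive semidefinite. Termwise integration, justified by dominated convergence, proves the lemma. □

For the rest of this subsection, consider the hyperplane and essential models with the laws $\nu$ of Sect. 3. Give the $p$ matches bounded, possibly signed, densities $\rho_1,\dots,\rho_p$. Their hypotheses then have density

$$b[\rho_1,\dots,\rho_p](go)=\text{const}\cdot\int_{\Sigma^p}\big|\det\big(\partial_\theta R(z_i,o)\big)_{i=1}^p\big|\prod_i\rho_i(gz_i)\,d\nu^p.\tag{13}$$

For hyperplanes, the determinant is that of $z_1,\dots,z_p$ within $o$, and (13) is the Blaschke–Petkantschin formula (Schneider and Weil 2008, Sect. 7.2).

For essential matrices, (13) follows from the area and coarea formulas, applied to the two projections of $\{(\mathbf z,\theta):R(z_i,\theta)=0\text{ for all }i\}$. The part where some $\nabla_zR(z_i,\theta)$ vanishes has dimension $17$. It projects to a null set in the $20$-dimensional space $\mathcal Z^5$ and can be ignored.

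The form $b$ is symmetric and multilinear. We write $b[\rho]$ when all of its arguments equal $\rho$.

**Lemma 5** *Let $\varphi$ be bounded and let $\|\rho_i\|_\infty\le C$. For hyperplanes,*

$$\|b[\varphi,\rho_2,\dots,\rho_p]\|_2\le C\|\mathcal R\varphi\|_2.$$

*For essential matrices, the same bound holds with $\mathcal R$ acting on either one of the two viewing directions.*

*Proof* For hyperplanes, the absolute determinant is $|\langle z_1,v\rangle|$ times the volume spanned by $z_2,\dots,z_p$. Here $v\in\theta$ is a unit normal to those points. The volume is at most one, and $\pm v$ is uniform when the points are uniform. Integrating first in $z_1$ gives

$$|b(\theta)|\le C\int|\mathcal A\varphi(\theta,v)|\,d\lambda_\theta(v).$$

Now apply the Cauchy–Schwarz inequality and Lemma 4.

For essential matrices, write $z_1=(u,u')$ and $g=(g_1,g_2)$. The determinant equals $u^TVu'$, where $V$ is a bounded matrix depending only on $z_2,\dots,z_5$. Given $u$, the point $u'$ is uniform on a great circle in a plane $\theta_u$. On this circle, $|u^TVu'|$ is a bounded multiple of $|\langle u',v\rangle|$ for a unit vector $v\in\theta_u$.

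The integral over $u'$ is thus a bounded multiple of

$$\mathcal A[\varphi(g_1u,\cdot)](g_2\theta_u,g_2v).$$

When $g$ is uniform, $g_1u$ and $(g_2\theta_u,g_2v)$ are uniform and independent. Lemma 4 on $S^2$ bounds the $L^2(G)$ norm of this expression by $C\|\mathcal R\varphi\|_2$, with $\mathcal R$ acting on $u'$. Minkowski's inequality in $u,z_2,\dots,z_5$ gives the claim. Exchanging the cameras gives the other bound. □

**Lemma 6** *Let $s_0=(p-1)/2$ for hyperplanes and $s_0=1/2$ for essential matrices. Take $q=p$. For every measurable $\rho$ with $0\le\rho\le L$ and all small $h$,*

$$\|DB_h\|_{L^2(G)}\le Ch^{m+s_0}.$$

*Proof* For hyperplanes, put $\rho_J=V_J\rho$. For essential matrices, put $\rho_J=(V_J\otimes V_J)\rho$ and use the decomposition

$$\rho-\rho_J=\big((I-V_J)\otimes I\big)\rho+\big(V_J\otimes(I-V_J)\big)\rho.$$

Replace the arguments of $b$ one at a time. Lemma 5 and the bound on the Funk multipliers give

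$$\|b[\rho]-b[\rho_J]\|_2\le CJ^{-s_0}.$$

Regard $B_h$ as a function on $G$:

$$B_h(go)=\int k\big(d^2(o,x)/h^2\big)\,b[\rho](gx)\,dx.$$

Define $B^J$ in the same way from $\rho_J$. Minkowski's inequality gives $\|B_h-B^J\|_2\le Ch^mJ^{-s_0}$, and also $\|B^1\|_2\le Ch^m$. By (13), $B^J$ is a polynomial of degree at most $CJ$ in the entries of $g$.

Right translation by $\exp(tX)$ is unitary on this space of polynomials. Its eigenvalues have the form $e^{\mathrm i\mu t}$ with $|\mu|\le CJ$. So $D$ has norm at most $C\min(1,Jh)^q$ there. Writing $B_h=B^1+\sum_{J=1,2,4,\dots}(B^{2J}-B^J)$, we obtain

$$\|DB_h\|_2\le Ch^m\sum_{J=1,2,4,\dots}\min(1,Jh)^qJ^{-s_0}\le Ch^{m+s_0},$$

because $0<s_0<q$. □

### A.4 Proof of Theorem 2

Let $\varphi_\theta$ be the uniform probability density on the points of $S^p$ within distance $\kappa w$ of the great sphere of $\theta$. It is an allowed inlier law, and $w\varphi_\theta\le C$. It gives every ball of radius $t$ mass at most $Ct^{p-1}$. Summing (12) over dyadic annuli gives

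$$\|V_J\varphi_\theta\|_\infty\le CJ\qquad(J\ge1).\tag{14}$$

Take $J=\lfloor\eta_1w^{-1/(1+s)}\rfloor$, with $\eta_1$ a small constant. By (14) and Bernstein's inequality, $\|wV_J\varphi_\theta\|_{C^s}\le1/2$. The law $P_\theta$ with density

$$\underbrace{1-wV_J\varphi_\theta}_{\text{outliers}}+w\varphi_\theta$$

therefore belongs to $\mathcal P_s(w,\sigma)$ and has the single motion $\theta$. Its density is bounded by $C$.

Let $\varphi_{\theta,l}$ be the component of $\varphi_\theta$ of degree $l$. The multipliers of $V_{J'}$ are nonnegative and equal one up to degree $J'$. Hence (14) gives, for every $J'\ge1$,

$$\sum_{l\le J'}\|\varphi_{\theta,l}\|_2^2\le\langle\varphi_\theta,V_{J'}\varphi_\theta\rangle\le CJ'.$$

Summing over dyadic ranges of $l$ and using $p\ge3$, we get

$$\|\mathcal R(\varphi_\theta-V_J\varphi_\theta)\|_2^2\le C\sum_{l>J}l^{1-p}\|\varphi_{\theta,l}\|_2^2\le CJ^{2-p}.$$

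Let $b_\theta$ be the density of one hypothesis under $P_\theta$. By invariance, $b[1]=1$. Lemma 5, applied to one argument at a time, yields

$$\int b_\theta\log b_\theta\le\|b_\theta-1\|_2^2\le Cw^2J^{2-p}\le Cw^e.$$

Choose $\theta$ uniformly from a set of at least $w^{-\alpha p}/C$ hyperplanes with mutual distances greater than $2w^\alpha$. Each law of the $N$ hypotheses has Kullback–Leibler divergence at most $CNw^e$ from the uniform law. Their mutual information with $\theta$ is therefore at most $CNw^e$.

An estimate with error at most $w^\alpha$ identifies $\theta$. By Fano's inequality, this happens with probability at most

$$\frac{CNw^e+\log2}{\alpha p\log(1/w)-\log C}.$$

For the stated $N$, with a large enough constant and small $w$, this is at most $1/2$. □

### A.5 Proof of Theorem 3

In case (a), take $q=s$ and $h_0=\eta w^{1/(c+s)}$, with $\eta$ as in (9). In cases (b) and (c), take $q=p$ and $h_0=\eta w^{1/(1+s_0)}$, with $\eta$ chosen below. For small $w$, all levels are admissible and $n_{h_0}\le w^{-2}$. Put

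$$\Gamma_h=\{g\in G:|DB_h(g)|>\tau_h/8\}.$$

By (7), this set is empty at the last level. In case (a), it is empty at every level by (9). In the other two cases $c=1$, and Lemma 6 with Chebyshev's inequality gives

$$\operatorname{vol}\Gamma_h\le Ch^{2+2s_0}w^{-2}.\tag{15}$$

*The exceptional set.* For $\theta\in\mathcal M$, consider the event that at some level a net point within $h/4$ of $\theta$ has its group element in $\Gamma_h$. Let $Q(\theta)$ be its probability over the random translation. Each translated group element is uniform, and $|\mathcal N_h|\le Ch^{-m}$. Hence

$$\int Q(\theta)\,d\theta\le C\sum_h\operatorname{vol}\Gamma_h.$$

In cases (b) and (c), the right side is at most $C\eta^{2+2s_0}$. Choose $\eta$ to make it at most $\delta^2/(2L)$, and put

$$\mathcal X=\{\theta:Q(\theta)>\delta/(2L)\}.$$

This set has volume at most $\delta$ and depends on $P$ only through $\rho$. In case (a), $Q=0$ and $\mathcal X$ is empty.

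*Correctness.* The nets at all levels have $O(w^{-p})$ nodes in total, and they are independent of the data. By Lemma 3, all guided estimates have the accuracy required in Lemma 2, except on an event whose probability is an arbitrarily high power of $w$. We work outside this event.

Suppose that no $\theta_j$ lies in $\mathcal X$. With probability at least $1-\delta/2$, the net point nearest to each $\theta_j$ avoids $\Gamma_h$ at every level. By Lemma 2, it passes if it is tested. It is within $h/4+h/2<h$ of the nearest point at the previous level, so by induction it is tested.

At the last level $\Gamma_h$ is empty, so every retained point is within $(q+1)Ah\le Cw^{1/c}$ of a motion. The final step therefore recovers the motions.

*Cost of one test.* With each tested point $y$, store the list of those matches among the first $n_h$ that satisfy

$$r(z,y)\le\ell(qA+1)h.$$

This list contains the matches in the bands of all nodes of $y$. It is contained in the list of any point of the previous level within distance $h$, and is obtained by scanning that list.

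By (M1) and the Chernoff bound, all such lists have length $O(h^cn_h)$, except with probability an arbitrarily high power of $w$. One test, including the check that the point has not already been tested, therefore costs

$$O\big(h^{2c}w^{-2}\log(1/w)\big).\tag{16}$$

The lists at the first level are built by the same descent, starting from a bandwidth of order one. This descent uses the first $n_{h_0}$ matches and retains every net point. Its cost is

$$\sum_{h\ge h_0}O(h^{c-m}n_{h_0})=O\big(h_0^{2c-m}w^{-2}\log(1/w)\big),\tag{17}$$

which also bounds the cost of testing the whole first level. The worst-case running time is polynomial in $1/w$, so the excluded events contribute negligibly to its expectation.

*Number of tests.* By Lemma 2, a retained point either is within $(q+1)Ah$ of a motion or has its group element in $\Gamma_h$. The expected number retained at level $h$ is thus at most

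$$C\big(1+h^{-m}\operatorname{vol}\Gamma_h\big).$$

Each retained point leads to $O(1)$ tests at the next level.

In case (a), the first level dominates, and (17) is $O(w^{-e}\log(1/w))$. In cases (b) and (c), (15)–(17) bound the expected time by

$$Cw^{-4}\log(1/w)\sum_hh^{4+2s_0-m},$$

where the sum runs over the $O(\log(1/w))$ levels.

For hyperplanes, $4+2s_0-m=3$, so the sum is $O(h_0^3)=O(w^{6/(p+1)})$. For essential matrices, $4+2s_0-m=0$, so the sum is $O(\log(1/w))$. These are the stated bounds. □
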